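# Exact constants for Lasso oracles in Gaussian regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belitser and Ghosal measure the accuracy of empirical Bayes regression against an oracle that picks the best least squares submodel. They suggest that little is gained if the oracle may use the Lasso or ridge regression instead. We determine the largest possible gain in prediction risk, for fixed designs with $p$ columns and independent Gaussian errors of known variance $\sigma^2$. Define the Lasso oracle risk as $\sigma^2$ plus the smallest risk of a Lasso with $p$ deterministic weights. Over all designs and parameters, the largest ratio of the least squares oracle risk to the Lasso oracle risk is $(1+o(1))\sqrt{2\log p}$ as $p\to\infty$. For the oracle with penalty $\tau\sigma^2|I|\log(ep/|I|)$ and fixed $\tau$, it is $(1+o(1))\max\{\tau,\sqrt{2\tau}\}\log p$. We deduce that, on every design, an estimator averaging over all submodels comes within a factor $(2+o(1))\log p$ of the Lasso oracle risk. This is the factor already known to be unavoidable against the least squares oracle. For ridge regression on submodels, both the gain and the price of mimicking the oracle can be of order $p$.

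*Key words and phrases.* Best subset selection, Lasso, oracle rate, risk inflation, truncated Gaussian distribution.

## 1. Introduction

Procedures for regression with many predictors are often judged against an oracle that knows which submodel gives the best least squares fit. Donoho and Johnstone [10] and Foster and George [12] showed that the worst-case price of not knowing this submodel is a factor $2\log p$. Belitser and Ghosal [2] incorporate a logarithmic factor into a local *oracle rate*. For arbitrary designs, they prove that an empirical Bayes posterior contracts at this rate, and that inflated credible balls of this size cover the truth under an excessive bias restriction.

The strength of such results depends on the estimators available to the oracle. In Section 3 of [2], it is noted that ridge regression or the Lasso could replace least squares within each submodel, particularly under multicollinearity. An informal argument is given that this is unnecessary, since the least squares oracle can move to a smaller model. We ask how far the benchmark can actually be lowered in this way, and whether the lowered benchmark can still be mimicked.

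For orthogonal designs, Johnson et al. [14] showed that the Lasso beats suitably tuned $\ell_0$-penalization by at most a constant factor. The simulations of Hastie et al. [13] and the analysis of Mazumder et al. [16] show advantages of shrinkage over best subset selection when the signal is weak. Lower bounds for the prediction error of the Lasso have been obtained for particular designs [7, 17], and in terms of compatibility constants or the noise barrier [3, 20]. Our question calls for a lower bound in terms of the least squares oracle itself, valid at every design and every parameter.

We prove such a bound with the exact leading constant. We allow a separate deterministic weight for each coefficient, so that our family contains both least squares and the Lasso on every submodel. The resulting oracle improves on the least squares oracle by at most a factor $(1+o(1))\sqrt{2\log p}$. It improves on the squared $\tau$-oracle rate of [2] by at most $(1+o(1))\max\{\tau,\sqrt{2\tau}\}\log p$. Both factors are attained by the ordinary Lasso.

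The change of regime at $\tau=2$ has a statistical consequence. Multiplying the factors $\sqrt{2\log p}$ and $2\log p$ would suggest that the Lasso oracle costs order $(\log p)^{3/2}$ to mimic. In fact it costs $(2+o(1))\log p$. Thus the classical risk inflation theorem holds, with the same constant, against a benchmark that can be smaller by an unbounded factor.

The main difficulty is that the Lasso may select many more variables than its risk would pay for. We show that the quantity acting as a model dimension is the variance of the fit *conditional on its sign pattern*. A Cramér–Rao inequality for Gaussian vectors on an orthant allows us to thin the selected model down to this size.

Section 2 states the main results. Section 3 discusses empirical Bayes procedures, data-driven tuning and ridge regression. All proofs are in Section 4.

## 2. Setup and main results

### 2.1. Notation and conventions

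We observe
$$Y=\mu+\sigma\varepsilon,\qquad \varepsilon\sim \mathrm N_n(0,\mathrm I),$$
with $\sigma>0$ known. The design $\mathrm X=(X_1,\dots,X_p)$ is a nonzero deterministic $n\times p$ matrix. Our general bounds allow any $\mu\in\mathbb R^n$, while all examples have $\mu=\mathrm X\theta$. *Loss* means squared Euclidean distance from $\mu$, and *risk* means expected loss. Inequalities between symmetric matrices refer to the semidefinite order. The letter $C$ denotes universal constants, and $C_\eta$ denotes constants depending only on $\eta$.

As in [2], let $\mathcal I$ consist of the nonempty sets $I$ that index linearly independent columns, and let $\mathrm H_I$ be the projection onto their span. Put
$$Q(\kappa)=\min_{I\in\mathcal I}\{\|(\mathrm I-\mathrm H_I)\mu\|^2+\kappa\sigma^2|I|\},\qquad R^2=Q(1),$$
$$r_\tau^2=\min_{I\in\mathcal I}\{\|(\mathrm I-\mathrm H_I)\mu\|^2+\tau\sigma^2|I|\log(ep/|I|)\}.$$
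Here $R^2$ is the risk of the best fixed least squares submodel, and $r_\tau$ is the $\tau$-oracle rate of [2].

For $\lambda\in[0,\infty]^p$, the weighted Lasso [19] has fit $\hat\mu_\lambda=\mathrm X\hat\theta_\lambda$, where
$$\hat\theta_\lambda\in\arg\min_\theta\Big\{\tfrac12\|Y-\mathrm X\theta\|^2+\sum_j\lambda_j|\theta_j|\Big\}$$
and $\infty\cdot0=0$. The *ordinary* Lasso has equal weights. By duality, $Y-\hat\mu_\lambda$ is the projection of $Y$ onto
$$K(\lambda)=\{z:|X_j'z|\le\lambda_j\text{ for all }j\}.$$
Hence the fit is unique, is 1-Lipschitz in $Y$, and satisfies $\|\hat\mu_\lambda\|\le\|Y\|$. Define
$$\rho(\lambda)=1+\sigma^{-2}\mathrm E\|\hat\mu_\lambda-\mu\|^2,\qquad \rho_*=\inf_{\lambda\in[0,\infty]^p}\rho(\lambda),\qquad L(x)=\log\frac{ep}{\min(x,p)}.$$
We call $\sigma^2\rho_*$ the *Lasso oracle risk*. Weights equal to zero on $I$ and infinite elsewhere give least squares on $I$, so $\sigma^2\rho_*\le R^2+\sigma^2$.

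### 2.2. A lower bound for the risk of every Lasso

**Theorem 1 (Comparison of oracles).** *For every $\eta>0$ there is $C_\eta$ such that, for all $n,p,\mathrm X,\mu$, all deterministic $\lambda\in[0,\infty]^p$ and all $\kappa>0$,*
$$Q(\kappa)\le\Big[(1+\eta)\max\big\{\kappa,\sqrt{2\kappa L(\rho)}\big\}+C_\eta\Big]\sigma^2\rho,\qquad \rho=\rho(\lambda).\tag{2.1}$$
*By continuity, the same holds with $\rho=\rho_*$.*

**Corollary 1.** *In the setting of Theorem 1, for every $\tau>0$,*
$$R^2\le\big[(1+\eta)\sqrt{2L(\rho)}+C_\eta\big]\sigma^2\rho,$$
$$r_\tau^2\le\big[(1+\eta)\max\{\tau,\sqrt{2\tau}\}L(\rho)+\tau+C_\eta\big]\sigma^2\rho.$$

No normalization, rank or eigenvalue condition is imposed on $\mathrm X$, and no sparsity is required of $\mu$.

### 2.3. Sharpness

Let $\mathbf e_0,\dots,\mathbf e_p$ be the standard basis of $\mathbb R^{p+1}$. Our main example is the equicorrelated design
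$$X_j=\mathbf e_j+a\,\mathbf e_0,\qquad j=1,\dots,p.\tag{2.2}$$
A *best subset fit* is a vector $\mathrm H_IY$, where $I$ minimizes the residual sum of squares among models of its size.

**Theorem 2 (Sharpness).** *Let $m=m_p$ be integers with $m\to\infty$ and $m/p\to0$. There are numbers $a=a_p$ and parameters $\theta$ with equal coordinates such that, for the design (2.2), as $p\to\infty$:*

*(i) an ordinary Lasso with deterministic tuning has risk at most $(1+o(1))\sigma^2m$;*

*(ii) for every fixed $\tau>0$,*
$$R^2\ge(1-o(1))\sigma^2m\sqrt{2\log(p/m)},\qquad r_\tau^2\ge(1-o(1))\sqrt{2\tau}\,\sigma^2m\log(p/m);$$

*(iii) with probability tending to one, all best subset fits of all sizes have loss at least $(1-o(1))\sigma^2m\log(p/m)$.*

*For another sequence of designs and parameters, (i) holds and $r_\tau^2=\tau\sigma^2m\log(ep/m)$ for every fixed $\tau$ and all large $p$.*

Thus the leading constants in Corollary 1 are exact at every risk level $m$ with $1\ll m\ll p$. Taking $m=\lceil\log p\rceil$ and using $L(\rho)\le\log(ep)$ gives the following.

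**Corollary 2 (Largest gain).** *As $p\to\infty$ with $\tau>0$ fixed,*
$$\sup_{n,\mathrm X,\theta}\frac{R^2}{\sigma^2\rho_*}\sim\sqrt{2\log p},\qquad \sup_{n,\mathrm X,\theta}\frac{r_\tau^2}{\sigma^2\rho_*}\sim\max\{\tau,\sqrt{2\tau}\}\log p.$$

### 2.4. Mimicking the Lasso oracle

**Theorem 3 (Risk inflation).** *For every $\eta>0$ there is an estimator $\tilde\mu$, depending only on $(Y,\mathrm X,\sigma,\eta)$, such that for all $\mathrm X$ and $\mu$,*
$$\mathrm E\|\tilde\mu-\mu\|^2\le\big[(2+\eta)L(\rho_*)+C_\eta\big]\sigma^2\rho_*.\tag{2.3}$$
*Moreover, as $p\to\infty$, with the infimum taken over all estimators,*
$$\sup_{n,\mathrm X}\ \inf_{\tilde\mu}\ \sup_\theta\frac{\mathrm E\|\tilde\mu-\mathrm X\theta\|^2}{\sigma^2\rho_*}\sim2\log p.\tag{2.4}$$

**Remark 1.** The estimator averages over all submodels, and we make no claim of computational efficiency. Its analysis uses (2.1) at $\kappa\approx2L(\rho_*)$, where the two terms in the maximum meet. The exact constants of both terms are therefore needed for (2.4).

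## 3. Discussions and extensions

*Empirical Bayes procedures.* Theorem 1 of [2] states that, under the conditions on the prior given there, both empirical Bayes posterior means have risk at most a constant times $r_1^2$ when $\mu=\mathrm X\theta$. By Corollary 1, their risk is at most a constant times $\sigma^2\rho_*L(\rho_*)$. So they compete with all weighted Lassos at the cost of one logarithm.

For the model selection version, this logarithm cannot be removed. Its selection criterion depends only on the residual sum of squares and the model size, so its posterior mean is a best subset fit. Hence Theorem 2(iii) applies for every choice of the hyperparameters. In that example, with probability tending to one, a ball with this center can contain $\mu$ only if its squared radius is at least $(1-o(1))\log(p/m)$ times the risk of the Lasso.

*Data-driven tuning.* Theorem 1 concerns deterministic weights. For the ordinary Lasso, even choosing the tuning parameter with knowledge of both $Y$ and $\mu$ gains little. Write $\hat\mu_u$ and $\rho(u)$ when all weights equal $u\in[0,\infty]$.

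**Proposition 1.** *For every $\eta>0$ and all $\mathrm X,\mu$,*
$$\inf_u\rho(u)\le(1+\eta)\sigma^{-2}\,\mathrm E\inf_u\|\hat\mu_u-\mu\|^2+C_\eta\log\log(8p).$$

The right side of (2.1) increases with $\rho$. Therefore Theorem 1 extends to any data-driven choice of $u$, such as cross-validation, after $C_\eta\sigma^2\log\log(8p)$ is added to the risk.

*Ridge regression.* For the other alternative mentioned in [2], the conclusion is very different.

**Proposition 2.** *Take the design (2.2) with $p\ge2$ and $a\ge p+2$, and let $\Theta=\{0,\sqrt2\sigma\}^p\setminus\{0\}$. For every $\theta\in\Theta$, ridge regression on the support of $\theta$, with parameter $\sqrt a$, has risk at most $2\sigma^2$. However, $R^2=r_1^2=p\sigma^2$ at the element of $\Theta$ with full support, and every estimator has maximal risk at least $p\sigma^2/20$ over $\Theta$.*

Since $R^2\le p\sigma^2$ whenever $\mu=\mathrm X\theta$, this gain has the largest possible order. It contrasts with the result of Dhillon et al. [9] that least squares on principal components is within a factor four of ridge regression.

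*Relation to the literature.* Several ingredients of the proofs are known.

- The description of the Lasso given its sign pattern is that of Lee et al. [15], and its degrees of freedom were identified by Zou et al. [22].
- Bounding selection bias by the entropy of the selection is the approach of Russo and Zou [18].
- Lemma 1 uses the expected projection formula for determinantal sampling; see Dereziński et al. [8].
- Identity (4.3) is an orthant version of the second-order Stein formula; compare Bellec and Zhang [4].
- Conditioning on a Gaussian observation in Lemma 3 is in the spirit of stochastic localization [11].
- The estimator in Theorem 3 is a continuous-time form of the progressive mixtures of Catoni [6] and Yang [21].

The step that produces the exact constants is Lemma 4.

## 4. Proofs

By rescaling, we take $\sigma=1$.

In the next four lemmas, $\mathrm A=(A_1,\dots,A_k)$ is an $n\times k$ matrix of rank $k\ge1$. For a nonnegative diagonal matrix $\mathrm D=\operatorname{diag}(D_1,\dots,D_k)$, put
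$$\Omega_{\mathrm D}=(\mathrm I+\mathrm{ADA}')^{-1},\qquad s(\mathrm D)=\operatorname{tr}(\mathrm I-\Omega_{\mathrm D})=\sum_jD_jA_j'\Omega_{\mathrm D}A_j.\tag{4.1}$$
The function $s$ is nondecreasing and concave, and $s(t\mathrm D)\le ts(\mathrm D)$ for $t\ge1$.

**Lemma 1.** *If all $D_j>0$, there is a random, possibly empty, set $I\subseteq\{1,\dots,k\}$ such that, for every fixed $x\in\mathbb R^k$,*
$$\mathrm E|I|=s(\mathrm D),\qquad \mathrm E\operatorname{dist}^2(\mathrm Ax,\operatorname{col}\mathrm A_I)\le\sum_jx_j^2/D_j.$$

*Proof.* Let $\mathrm F=\mathrm{AD}^{1/2}$, and give $I$ probability proportional to $\det(\mathrm F_I'\mathrm F_I)$. We have
$$\sum_It^{|I|}\det(\mathrm F_I'\mathrm F_I)=\det(\mathrm I+t\mathrm{FF}').$$
The logarithmic derivative at $t=1$ gives the first claim. Applying the identity at $t=1$ with a column $y$ appended to $\mathrm F$ gives
$$\sum_I\det(\mathrm F_I'\mathrm F_I)\operatorname{dist}^2(y,\operatorname{col}\mathrm F_I)=\det(\mathrm I+\mathrm{FF}'+yy')-\det(\mathrm I+\mathrm{FF}').$$
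The expected squared distance is therefore $y'\Omega_{\mathrm D}y$. Take $y=\mathrm{FD}^{-1/2}x$ and use $\mathrm F'\Omega_{\mathrm D}\mathrm F\le\mathrm I$. ∎

Now let $x$ be random, with density proportional to $e^{-\varphi}$ on $[0,\infty)^k$, where $\varphi(x)=\frac12\|\mathrm Ax-b\|^2$ for some $b\in\mathbb R^n$. Set
$$V=\mathrm E\|\mathrm A(x-\mathrm Ex)\|^2.$$

**Lemma 2.** *Let $D_j=D_j(x_j)\ge0$ be smooth functions on $[0,\infty)$ that vanish at zero and have derivatives of polynomial growth. Write $\dot D_j$ for the first derivative and put*
$$\xi=\sum_j(\dot D_j^2-D_j)\|\Omega_{\mathrm D}A_j\|^2.$$
*Then $\mathrm Es(\mathrm D)\le V+(\mathrm E\xi)_+$. In particular, $\mathrm Es(\mathrm D)\le V$ if $D_j=x_j^2/4$ for all $j$.*

*Proof.* All functions below are smooth, with derivatives of polynomial growth. Call a vector field $v$ *tangent* if $v_j=0$ on $\{x_j=0\}$ for every $j$. For such a field, put $U=v'\nabla\varphi-\operatorname{div}v$. Integration by parts produces no boundary term, so for any function $h$,
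$$\mathrm E(Uh)=\mathrm E(v'\nabla h).\tag{4.2}$$
Taking $h=U$ gives
$$\mathrm EU^2=\mathrm E\Big[\|\mathrm Av\|^2+\sum_{i,j}v_i(\partial_iv_j)\partial_j\varphi-\sum_{i,j}v_i\partial_i\partial_jv_j\Big].$$
The field with coordinates $\sum_iv_i\partial_iv_j$ is also tangent. Applying (4.2) to it with $h=1$ yields
$$\mathrm EU^2=\mathrm E\Big[\|\mathrm Av\|^2+\sum_{i,j}(\partial_iv_j)(\partial_jv_i)\Big].\tag{4.3}$$

Write $\Omega=\Omega_{\mathrm D}$. For fixed $y\in\mathbb R^n$, take the tangent field $v=\mathrm{DA}'\Omega y$. Then $\mathrm Av=(\mathrm I-\Omega)y$ and
$$\partial_jv_i=g_j(\mathbb 1\{i=j\}-D_iA_i'\Omega A_j),\qquad g_j=\dot D_jA_j'\Omega y.$$
Let $\mathrm K=\mathrm I-\mathrm D^{1/2}\mathrm A'\Omega\mathrm{AD}^{1/2}$, which satisfies $0\le\mathrm K\le\mathrm I$. The symmetric matrix with entries $K_{ij}^2$ has row sums at most one. Hence
$$\sum_{i,j}(\partial_iv_j)(\partial_jv_i)=\sum_{i,j}K_{ij}^2g_ig_j\le\sum_jg_j^2.$$

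Apply (4.2) with $h=y'\mathrm A(x-\mathrm Ex)$, and sum over $y$ in an orthonormal basis. The Cauchy–Schwarz inequality and (4.3) give
$$(\mathrm Es(\mathrm D))^2\le V\,\mathrm E\Big[\operatorname{tr}(\mathrm I-\Omega)^2+\sum_j\dot D_j^2\|\Omega A_j\|^2\Big]=V\,(\mathrm Es(\mathrm D)+\mathrm E\xi).$$
The equality uses $\Omega\mathrm{ADA}'\Omega=\Omega-\Omega^2$. If $\mathrm Es(\mathrm D)>V$, dividing by $\mathrm Es(\mathrm D)$ proves the claim. Otherwise there is nothing to prove. ∎

If a nonnegative variable $z$ has mean one and a log-concave density $f$, then
$$f(0+)\le1,\qquad \mathrm P(z\le t)\le t\ \ (0\le t\le1),\qquad \mathrm Ez^2\le2,\qquad \mathrm Ez^3\le6.\tag{4.4}$$
Indeed, $h(t)=-\log\mathrm P(z>t)$ is convex, with $h(0)=0$ and $h(1)\le\mathrm Eh(z)=1$. Thus $h(t)\le t$ on $[0,1]$, which gives the first two bounds. The moment bounds are classical for distributions with increasing hazard rate [1].

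The marginals of $x$ are log-concave. In Lemmas 3 and 4, we assume that $\mathrm Ex_j=1$ for all $j$, and we write $\Sigma=\operatorname{Cov}(x)$.

**Lemma 3.** *If $0\le\mathrm M\le\mathrm I$, then $\operatorname{tr}(\mathrm M\Sigma)\le C\sqrt{k(V+\operatorname{tr}\mathrm M+1)}$.*

*Proof.* The left side is at most the sum of the $\lceil\operatorname{tr}\mathrm M\rceil$ largest eigenvalues of $\Sigma$. So it suffices to prove the bound $C\sqrt{k(V+q)}$ when $\mathrm M$ is a projection of rank $q$.

Consider any Gaussian law with precision matrix $\mathrm G$, truncated to the orthant. Let $\psi$ be its negative log-density, $m$ its mean, and $c_j$ its $j$th marginal density at zero. Integration by parts gives $\mathrm E\partial_j\psi=c_j$ and $\mathrm E(x_j\partial_j\psi)=1$. Therefore
$$\operatorname{tr}(\mathrm G\operatorname{Cov}(x))=\mathrm E[(x-m)'\nabla\psi]=\sum_j(1-c_jm_j).\tag{4.5}$$
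By (4.4), we also have $0\le c_jm_j\le1$.

Let $W=\mathrm Mx+\zeta$, with $\zeta$ an independent standard Gaussian vector. Given $W$, the law of $x$ is of the above type, with $\mathrm G=\mathrm A'\mathrm A+\mathrm M$. From now on, $m_j$, $c_j$ and $\Sigma_W$ denote its means, densities at zero and covariance.

The Brascamp–Lieb inequality [5] gives $\Sigma_W\le\mathrm G^{-1}$, so $\operatorname{tr}(\mathrm M\Sigma_W)\le q$. Also $\mathrm E\Sigma_W\le\Sigma$. By (4.5), the numbers $\delta_j=1-\mathrm E(c_jm_j)\in[0,1]$ satisfy
$$\sum_j\delta_j\le V+q.$$

We have $\mathrm Em_j=1$. We also have $\mathrm Ec_j\le1$, because $\mathrm Ec_j$ is the unconditional marginal density at zero. Hölder's inequality gives
$$1-\delta_j\le\mathrm E(c_jm_j)^{1/3}\le(\mathrm Ec_j)^{1/3}(\mathrm E\sqrt{m_j})^{2/3}.$$
Thus $\mathrm E\sqrt{m_j}\ge1-3\delta_j/2$, that is, $\mathrm E(\sqrt{m_j}-1)^2\le3\delta_j$. Since $\mathrm Em_j^3\le6$,
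$$\mathrm E(m_j-1)^2\le\big[\mathrm E(\sqrt{m_j}-1)^2\big]^{1/2}\big[\mathrm E(\sqrt{m_j}+1)^6\big]^{1/2}\le C\sqrt{\delta_j}.$$
The variance decomposition now gives
$$\operatorname{tr}(\mathrm M\Sigma)\le q+C\sum_j\sqrt{\delta_j}\le C\sqrt{k(V+q)}.\qquad∎$$

The weights $x_j^2/4$ give $\sum_jx_j^2/D_j=4k$. The next lemma reduces the constant 4 to almost 1, with almost no increase in $\mathrm Es(\mathrm D)$.

**Lemma 4.** *For every $\eta>0$ there are weights $D_j(x_j)$, positive for $x_j>0$, such that*
$$\mathrm Es(\mathrm D)\le V+\eta(V+1),\qquad \mathrm E\sum_jx_j^2/D_j\le(1+\eta)k+C_\eta(V+1).$$

*Proof.* It suffices to take $\eta\le1/2$ and prove the bounds with $C\eta$ in place of $\eta$. If $k<\eta^{-72}(V+1)$, the weights $x_j^2/4$ suffice by Lemma 2. Assume therefore that
$$k\ge\eta^{-72}(V+1).\tag{4.6}$$

*Step 1: leverages.* Put
$$\Gamma=\mathrm I+\mathrm{AA}',\qquad u_j=\Gamma^{-1/2}A_j,\qquad \ell_j=\|u_j\|^2,\qquad N=\sum_j\ell_j=s(\mathrm I).$$
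The weights $D_j^0=\frac1{16}\mathbb 1\{x_j\ge1/2\}$ are at most $\min(1,x_j^2/4)$. Lemma 2, (4.1) and (4.4) give
$$V\ge\mathrm Es(\mathrm D^0)\ge\sum_j\ell_j\,\mathrm ED_j^0\ge N/32.\tag{4.7}$$

*Step 2: the weights.* Let $\ell=(V+1)/(\eta k)$ and $J=\{j:\ell_j\le\ell\}$. Define
$$D_j=\frac{(1-\eta)x_j^2}{x_j+\eta}\quad(j\in J),\qquad D_j=\frac{x_j^2}4\quad(j\notin J).$$
Since $|J^c|\le N/\ell\le32\eta k$,
$$\mathrm E\sum_jx_j^2/D_j\le\frac{1+\eta}{1-\eta}k+128\eta k.$$
By Lemma 2, it remains to prove that $\mathrm E\xi\le C\eta(V+1)$.

Indices outside $J$ contribute nothing to $\xi$. The function $f(t)=t^2/(t+\eta)$ satisfies $t-\eta\le f\le t$, $0\le\dot f\le1$ and $\dot f^2\le4f/\eta$. Hence, for $j\in J$,
$$\dot D_j^2-D_j\le(1-\eta)(1-x_j),\qquad |\dot D_j^2-D_j|\le4D_j/\eta.\tag{4.8}$$
Every $D_j$ is increasing and is at least $x_j^2/4$ when $x_j\le1$. So (4.4) gives, for all $j$,
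$$\mathrm ED_j\le1,\qquad \mathrm P(D_j<\eta^8)\le2\eta^4.\tag{4.9}$$

*Step 3: regularization.* Let $\delta=\eta^{16}$. Write $\Omega,s$ for the quantities (4.1) at $\mathrm D$, and $\tilde\Omega,\tilde s$ for those at $\mathrm D+\delta\mathrm I$. Concavity gives $\mathrm E\tilde s\le s(2\mathrm I)\le2N$. Since $\Omega\ge\tilde\Omega$, (4.1) implies
$$\tilde s-s\le\sum_j\delta A_j'\tilde\Omega A_j.$$
Each summand is at most $\ell_j$, because $\delta\tilde\Omega\le\Gamma^{-1}$. The summands with $D_j\ge\eta^8$ total at most $\eta^8\tilde s$. By (4.9),
$$\mathrm E(\tilde s-s)\le2\eta^4N+2\eta^8N\le3\eta^4N.$$

Let $\Delta=\Omega-\tilde\Omega$. As $0\le\Delta\le\Omega$, we have
$$\sum_jD_j\|\Delta A_j\|^2\le\operatorname{tr}(\Delta\Omega^{-1}\Delta)\le\operatorname{tr}\Delta=\tilde s-s.$$
Also $\sum_jD_j\|(\Omega+\tilde\Omega)A_j\|^2\le2s+2\tilde s\le4\tilde s$. Define $\tilde\xi$ like $\xi$, with $\tilde\Omega$ in place of $\Omega$. The second bound in (4.8) and the Cauchy–Schwarz inequality give
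$$\mathrm E|\xi-\tilde\xi|\le\frac8\eta\sqrt{\mathrm E(\tilde s-s)\,\mathrm E\tilde s}\le20\eta N.\tag{4.10}$$

*Step 4: averaging.* Put
$$\mathrm Z=\sum_{j\in J}(1-x_j)u_ju_j',\qquad \mathrm F=\Gamma^{1/2}\tilde\Omega^2\Gamma^{1/2},\qquad \mathrm F_0=\Gamma(\mathrm I+\delta\mathrm{AA}')^{-1}.$$
The first bound in (4.8) gives $\tilde\xi\le(1-\eta)\operatorname{tr}(\mathrm{ZF})$.

We have $0\le\mathrm F\le\mathrm F_0\le\delta^{-1}\mathrm I$. Moreover,
$$\operatorname{tr}\mathrm F_0\le n+N/\delta,\qquad \operatorname{tr}\mathrm F\ge\operatorname{tr}\tilde\Omega^2\ge n-2\tilde s.$$
Consequently, in the Frobenius norm,
$$\mathrm E\|\mathrm F_0-\mathrm F\|_F^2\le\delta^{-1}\mathrm E\operatorname{tr}(\mathrm F_0-\mathrm F)\le5N/\delta^2.$$

Next, $\mathrm E\|\mathrm Z\|_F^2=\ell\operatorname{tr}(\mathrm M\Sigma)$, where $M_{ij}=\ell^{-1}(u_i'u_j)^2\mathbb 1\{i,j\in J\}$. The matrix $\mathrm M$ is positive semidefinite and has trace at most $N$. Its row sums are at most one, since $\sum_ju_ju_j'\le\mathrm I$. Lemma 3 and (4.7) therefore give
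$$\mathrm E\|\mathrm Z\|_F^2\le C\ell\sqrt{k(V+1)}.$$

Finally, $\mathrm{EZ}=0$ and $\mathrm F_0$ is deterministic. Using (4.6) and (4.7),
$$|\mathrm E\operatorname{tr}(\mathrm{ZF})|=|\mathrm E\operatorname{tr}(\mathrm Z(\mathrm F-\mathrm F_0))|\le C\eta^{-17}(V+1)\Big(\frac{V+1}k\Big)^{1/4}\le C\eta(V+1).$$
Together with (4.10), this proves the required bound on $\mathrm E\xi$. ∎

**Proof of Theorem 1.** We may assume $\eta\le1$.

*Step 1: reduction.* It suffices to treat finite positive weights. Indeed, infinite weights can be approximated from below, and then zero weights from above. In each approximation the sets $K(\lambda)$ converge monotonically, so the fits converge pointwise. They converge in $L_2$ because $\|\hat\mu_\lambda\|\le\|Y\|$.

We may also assume that $\mathrm X$ has rank $p$. To see this, append the rows $t\mathrm I_p$ to $\mathrm X$, append zeros to $\mu$, and append independent noise to $\varepsilon$. For each realization, the minimizers stay bounded as $t\downarrow0$, and their limit points solve the original problem. So the fits converge to $(\hat\mu_\lambda,0)$, pointwise and in $L_2$. Appending rows cannot decrease the bias of any set of columns. Moreover, the span of any nonempty set of original columns lies in the span of a member of $\mathcal I$ of no larger size. Hence (2.1) passes to the limit.

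*Step 2: conditioning on the signs.* Drop the subscript $\lambda$. Let $\omega=\operatorname{sign}\hat\theta\in\{-1,0,1\}^p$, and let $S$ be its support. By the optimality conditions, a given pattern $\omega$ occurs exactly when
$$\hat\theta_S=(\mathrm X_S'\mathrm X_S)^{-1}\big(\mathrm X_S'Y-(\lambda_j\omega_j)_{j\in S}\big)\tag{4.11}$$
has signs $\omega_S$, and $|X_j'(Y-\mathrm X_S\hat\theta_S)|\le\lambda_j$ for $j\notin S$. The first requirement involves only $\mathrm H_SY$. The second involves only the independent vector $(\mathrm I-\mathrm H_S)Y$. Thus, given $\omega$, the vector $\hat\theta_S$ is Gaussian with precision $\mathrm X_S'\mathrm X_S$, truncated to an orthant.

Let $\bar\mu=\mathrm E(\hat\mu\mid\omega)$ and $\bar\varepsilon=\mathrm E(\varepsilon\mid\omega)$. Then
$$\rho=1+\bar V+B,\qquad \bar V=\mathrm E\|\hat\mu-\bar\mu\|^2,\qquad B=\mathrm E\|\bar\mu-\mu\|^2.$$

*Step 3: the number of selected variables.* Let $d=\mathrm E|S|$. The fit is Lipschitz, and its Jacobian is $\mathrm H_S$ almost everywhere. Stein's identity therefore gives $d=\mathrm E[\varepsilon'(\hat\mu-\mu)]$. By (4.11), $\hat\mu-\bar\mu=\mathrm H_S(\varepsilon-\bar\varepsilon)$. It follows that
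$$d=\bar V+\mathrm E[\bar\varepsilon'(\bar\mu-\mu)].$$

For an event $G$, Jensen's inequality applied to $e^{y'\varepsilon}$, optimized over $y$, gives $\|\mathrm E(\varepsilon\mid G)\|^2\le2\log(1/\mathrm P(G))$. So $\mathrm E\|\bar\varepsilon\|^2$ is at most twice the entropy of $\omega$. With $q_j=\mathrm P(j\in S)$, that entropy is at most
$$\sum_jq_j\log(2e/q_j)\le d\log(2ep/d).$$
Hence $(d-\bar V)^2\le2Bd\log(2ep/d)$, and so $d\le2\bar V+2B\log(2ep/d)$. Write $L=L(\rho)$. Treating $d\le\rho$ and $d>\rho$ separately, we obtain
$$d\le2LB+2\rho.\tag{4.12}$$

*Step 4: thinning.* Fix $\gamma\in(0,1]$. Given a pattern $\omega\ne0$, set, for $j\in S$,
$$t_j=\mathrm E(|\hat\theta_j|\mid\omega),\qquad x_j=|\hat\theta_j|/t_j,\qquad A_j=\omega_jt_jX_j.$$
Then $\hat\mu=\mathrm Ax$, and Lemma 4 applies conditionally on $\omega$. The conditional values of $k$ and $V$ have means $d$ and $\bar V$.

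Given $\omega$ and $x$, draw $I\subseteq S$ by Lemma 1 with weights $\mathrm D(x)/\gamma$. If $\omega=0$, take $I=\varnothing$. Using (4.12),
$$\mathrm E|I|\le(\bar V+\eta\rho)/\gamma,\qquad \mathrm E\|(\mathrm I-\mathrm H_I)\hat\mu\|^2\le2(1+\eta)\gamma LB+C_\eta\rho.$$
Also,
$$\|(\mathrm I-\mathrm H_I)\mu\|^2\le(1+\eta)\|(\mathrm I-\mathrm H_I)\hat\mu\|^2+(1+\eta^{-1})\|\hat\mu-\mu\|^2.$$
Replacing an empty $I$ by a singleton costs at most $\kappa$. Since a minimum is at most an average,
$$Q(\kappa)\le2(1+\eta)^2\gamma LB+\frac\kappa\gamma(\bar V+\eta\rho)+\kappa+C_\eta\rho.$$

Choose $\gamma=\min\{1,\sqrt{\kappa/(2L)}\}$. Each of $2\gamma L$, $\kappa/\gamma$ and $\kappa$ is then at most $\Psi=\max\{\kappa,\sqrt{2\kappa L}\}$. Thus $Q(\kappa)\le(1+4\eta)\Psi\rho+C_\eta\rho$. Renaming $\eta$ completes the proof. ∎

**Proof of Corollary 1.** The first claim is (2.1) with $\kappa=1$. The tangent to the concave function $t\log(ep/t)$ at $t=\min(\rho,p)$ gives
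$$|I|\log(ep/|I|)\le|I|L(\rho)+\rho.\tag{4.13}$$
Hence $r_\tau^2\le Q(\tau L(\rho))+\tau\rho$, and the second claim follows. ∎

**Proof of Theorem 2.** Put
$$z=\sqrt{2\log(p/m)},\qquad T=mz/2,\qquad \theta_j=T/p\quad(1\le j\le p).$$
Then $T/p\to0$, $\log(p/T)\sim z^2/2$ and $Tz=m\log(p/m)$. The observations are $Y_0=aT+\varepsilon_0$ and $Y_j=T/p+\varepsilon_j$. In each part we first let $a\to\infty$ with $p$ fixed, and then take $a_p$ large enough. Sums over $j$ run from $1$ to $p$.

*Part (i).* Use the common weight $\sqrt a$. Let $c$ be the unique solution of
$$\sum_j(Y_j-c)_+=T+\varepsilon_0/a-(\sqrt a-c)/a^2,$$
and put $\hat\theta_j=(Y_j-c)_+$. As $a\to\infty$, $c$ converges to the root of $\sum_j(Y_j-c)_+=T$. Furthermore,
$$X_j'(Y-\mathrm X\hat\theta)=\sqrt a-c+\min(Y_j,c).$$
So, for each $\varepsilon$, the vector $\hat\theta$ satisfies the Lasso optimality conditions once $a$ is large. The error of the fit in coordinate zero tends to $\varepsilon_0$. Hence the loss converges to
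$$\varepsilon_0^2+\sum_j(\varepsilon_j-\bar c)_+^2-T^2/p,\qquad\text{where }\sum_j(\varepsilon_j-\bar c)_+=T.$$
The square root of the loss is 1-Lipschitz in $\varepsilon$ and stays bounded at $\varepsilon=0$. The risks therefore converge as well.

Fix $\eta\in(0,1)$, and define $z_0$ by $p\,\mathrm E(\varepsilon_1-z_0)_+=(1+\eta)T$. Gaussian tail asymptotics give $z_0\sim z$. By Stein's identity,
$$z_0\,\mathrm E(\varepsilon_1-z_0)_+^2\le\mathrm E[\varepsilon_1(\varepsilon_1-z_0)_+^2]=2\,\mathrm E(\varepsilon_1-z_0)_+.$$
Independent nonnegative variables $W_j$ satisfy
$$\mathrm P\Big(\sum_jW_j\le\sum_j\mathrm EW_j-t\Big)\le\exp\Big\{-t^2\Big/\Big(2\sum_j\mathrm EW_j^2\Big)\Big\}.$$
With $W_j=(\varepsilon_j-z_0)_+$, this gives $\mathrm P(\bar c<z_0)\le e^{-\eta^2Tz_0/8}$. Consequently,
$$\mathrm E\sum_j(\varepsilon_j-\bar c)_+^2\le\frac{2(1+\eta)T}{z_0}+T^2e^{-\eta^2Tz_0/8}=(1+\eta+o(1))m.$$
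Since $\eta$ is arbitrary, (i) follows.

*Part (ii).* For $|I|=k$, direct minimization gives
$$\|(\mathrm I-\mathrm H_I)\mu\|^2=\frac{(p-k)T^2}{p^2}+\frac{T^2(p-k)^2}{p^2(k+a^{-2})}\ \longrightarrow\ \frac{T^2}k-\frac{T^2}p.$$
For large $a_p$ we thus have $R^2\ge2T-T^2/p-1=(1-o(1))mz$.

In the criterion defining $r_\tau^2$, sizes $k\le T$ give at least
$$2T\sqrt{\tau\log(p/T)}-T^2/p-1=(1-o(1))\sqrt{2\tau}\,m\log(p/m).$$
Sizes $k>T$ give at least $\tau T\log(ep/T)$, which is of larger order.

*Part (iii).* As $a\to\infty$, the least squares coefficients on $I$ converge to $\theta^I_j=(Y_j-c_I)\mathbb 1\{j\in I\}$, where $c_I$ is determined by $\sum_j\theta_j^I=T$. The residual sum of squares converges to $\sum_j(Y_j-\theta_j^I)^2$. The loss in coordinates $1,\dots,p$ converges to $\|\theta^I\|^2-T^2/p$.

There are finitely many models. So, for each $\varepsilon$ and large $a$, every best subset is also a best subset for the limiting criterion. It therefore suffices to show that, with probability tending to one, all limiting best subsets satisfy $\|\theta^I\|^2\ge(1-o(1))Tz$.

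Let $I$ be such a subset, of size $k$. If $k\le m/2$, then $\|\theta^I\|^2\ge T^2/k\ge Tz$.

Suppose $k>m/2$, and write $y_j=Y_j-c_I$. Among vectors $\vartheta$ with sum $T$, the limiting criterion differs from $\|y-\vartheta\|^2$ by a constant. For $i\in I$ and $j\notin I$, delete $i$, insert $j$ with coefficient $y_j$, and spread $y_i-y_j$ equally over $I\setminus\{i\}$. Optimality of $I$ gives
$$y_i^2-y_j^2+(y_i-y_j)^2/(k-1)\ge0.$$
It follows that $|y_i|\ge(1-2/k)|y_j|$.

Fix $\eta\in(0,1)$. With probability tending to one, at least $m$ of $Y_1,\dots,Y_p$ exceed $(1-\eta)z$, and at least $m$ lie below $-(1-\eta)z$. Indeed, both counts are binomial with mean $m(p/m)^{2\eta-\eta^2+o(1)}$. On this event, whatever the value of $c_I$, at least $m$ indices have $|y_j|\ge(1-\eta)z$.

If all these indices belong to $I$, then $\|\theta^I\|^2\ge m(1-\eta)^2z^2$. Otherwise the exchange inequality gives
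$$\|\theta^I\|^2\ge(m/2)(1-4/m)^2(1-\eta)^2z^2.$$
Since $mz^2/2=Tz$, this proves (iii).

*The second example.* Take the columns $\mathbf e_1,\dots,\mathbf e_m$ together with $p-m$ further copies of $\mathbf e_1$, and let $\mu=p\sum_{j=1}^m\mathbf e_j$. As the common weight tends to zero, the risk of the Lasso tends to $m$. A model of size less than $m$ has squared bias at least $p^2$. Hence $r_\tau^2=\tau m\log(ep/m)$ for large $p$. ∎

**Proof of Theorem 3.** Fix $\delta\in(0,1/2)$. Let $W_t$ be $tY$ plus an independent standard $n$-dimensional Brownian bridge on $[0,1]$. Then $W_t-t\mu$ is a standard Brownian motion. For $I\in\mathcal I$ and $t\in[\delta,1]$, put
$$f_I(t)=\frac{\mathrm H_IW_t}t,\qquad M_I(t)=\Big(\frac\delta t\Big)^{|I|/2}\exp\Big\{\frac{\|\mathrm H_IW_t\|^2}{2t}-\frac{\|\mathrm H_IW_\delta\|^2}{2\delta}\Big\}.$$
Itô's formula gives $dM_I=M_If_I'\,dW$, with $M_I(\delta)=1$.

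Let $\pi_I=(2ep/|I|)^{-|I|}$, so that $\sum_I\pi_I\le1$. Define
$$M=\sum_I\pi_IM_I,\qquad f=\frac1M\sum_I\pi_IM_If_I,\qquad \tilde\mu=\mathrm E\Big[\frac1{1-\delta}\int_\delta^1f(t)\,dt\,\Big|\,Y\Big].$$
The conditional expectation is over the bridge alone, so $\tilde\mu$ is an estimator.

We have $dM=Mf'\,dW$, $M(\delta)\le1$ and $M(1)\ge\pi_IM_I(1)$. Taking logarithms gives
$$\int_\delta^1f'\,dW-\frac12\int_\delta^1\|f\|^2dt\ \ge\ \log\pi_I+\int_\delta^1f_I'\,dW-\frac12\int_\delta^1\|f_I\|^2dt.$$
Both $\|f\|$ and $\|f_I\|$ are at most $\|W_t\|/\delta$, so the martingale parts have mean zero. Taking expectations and completing the squares,
$$\mathrm E\int_\delta^1\|f-\mu\|^2dt\le\int_\delta^1\Big(\|(\mathrm I-\mathrm H_I)\mu\|^2+\frac{|I|}t\Big)dt+2\log\frac1{\pi_I}.$$
By Jensen's inequality and (4.13),
$$\mathrm E\|\tilde\mu-\mu\|^2\le Q(\kappa)+4\rho_*,\qquad \kappa=\frac{2L(\rho_*)+\log(4/\delta)}{1-\delta}.$$
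Since $\kappa\ge2L(\rho_*)$, the maximum in (2.1) equals $\kappa$. Choosing $\delta$ and the tolerance in Theorem 1 small enough proves (2.3), and hence the upper bound in (2.4).

For the lower bound, take $\mathrm X=\mathrm I_p$. Weights in $\{0,\infty\}$ give $\rho_*\le1+\sum_j\min(\theta_j^2,1)$. The claim follows from Theorem 3 of [10], which states that
$$\inf_{\tilde\theta}\sup_\theta\frac{\mathrm E\|\tilde\theta-\theta\|^2}{1+\sum_j\min(\theta_j^2,1)}\sim2\log p.\qquad∎$$

**Proof of Proposition 1.** Assume $\eta<1/2$. For $u<v$, the fit $\hat\mu_u$ is the projection of $Y$ onto $\{\mathrm X\theta:\|\theta\|_1\le\|\hat\theta_u\|_1\}$, and this set contains $\hat\mu_v$. Hence
$$\|\hat\mu_u-\hat\mu_v\|^2\le\|Y-\hat\mu_v\|^2-\|Y-\hat\mu_u\|^2.\tag{4.14}$$
The function
$$g(u)=\mathrm E\|Y-\hat\mu_u\|^2-n=\rho(u)-1-2\,\mathrm E(\varepsilon'\hat\mu_u)$$
is continuous and nondecreasing on $[0,\infty]$. By (4.12), $0\le\mathrm E(\varepsilon'\hat\mu_u)\le4\rho(u)\log(ep)$. This bound holds for all designs and all $u$, by the $L_2$ approximation in the proof of Theorem 1. Thus $|g(u)|\le\Lambda\rho(u)$, where $\Lambda=8\log(ep)$.

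Cover $[0,\infty]$ by the finitely many nonempty intervals $J_i=\{u:i\le g(u)\le i+1\}$, $i\in\mathbb Z$. Let $\rho_i$ be the value of $\rho$ at the left endpoint of $J_i$. Then $\rho_i\ge(|i|-1)/\Lambda$.

The variable $F_i=\inf_{u\in J_i}\|\hat\mu_u-\mu\|$ is 1-Lipschitz in $\varepsilon$. The Gaussian Poincaré inequality at the left endpoint, together with (4.14), gives $\mathrm EF_i\ge\sqrt{\rho_i}-3$. Put $\rho_\circ=\inf_u\rho(u)$. Gaussian concentration gives, for $t>0$,
$$\mathrm P\big(\min_iF_i\le(1-\eta)\sqrt{\rho_\circ}-3-t\big)\le e^{-t^2/2}\sum_ie^{-\eta^2\rho_i/2}\le C\Lambda\eta^{-2}e^{-t^2/2}.$$
Integrating this bound yields
$$(1-\eta)\sqrt{\rho_\circ}\le\mathrm E\min_iF_i+C_\eta\sqrt{\log\Lambda}.$$
Squaring and renaming $\eta$ proves the proposition. ∎

**Proof of Proposition 2.** Let $\theta\in\Theta$ have support $I$ of size $k$. The vector $\mu$ is an eigenvector of $\mathrm X_I\mathrm X_I'$ with eigenvalue $1+a^2k$, and $\|\mu\|^2=2k(1+a^2k)$. The other nonzero eigenvalues equal one. The ridge fit
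$$\mathrm X_I\mathrm X_I'(\mathrm X_I\mathrm X_I'+\sqrt a\,\mathrm I)^{-1}Y$$
therefore has squared bias at most $2/a$ and variance at most $1+p/a$. Its risk is at most 2.

When $\theta$ has full support, a model of size $k$ has squared bias at least $2(p-k)$. This gives $R^2=r_1^2=p$.

Finally, form $\lfloor p/2\rfloor$ disjoint pairs of coordinates. In each pair, let an independent fair coin decide which coordinate equals $\sqrt2$, and set all other coordinates to zero. The law of $Y_0$ does not depend on the coins. The two possibilities for a pair are at distance 2, so any test between them errs with probability at least $\Phi(-1)$, where $\Phi$ is the standard normal distribution function. Applying this to the test that picks the possibility nearest to the estimate shows that the Bayes risk is at least $\Phi(-1)\lfloor p/2\rfloor\ge p/20$. ∎
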